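\documentclass[11pt,letterpaper]{article}

\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{float}
\usepackage{algorithmic}
\usepackage{algorithm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\avg}[1]{\left\langle #1\right\rangle}

\title{Sharp Corruption Thresholds for Higher-Order Group Synchronization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Higher-order group synchronization asks for group elements on the vertices of an \(n\)-uniform hypergraph, given their relative positions on each hyperedge.
Duncan and Kileel showed that message passing withstands adversarial outliers if the fraction \(\lambda\) of bad cycles through each hyperedge is below \(1/(2n+1)\).
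In this paper, we determine the optimal threshold: for every \(n\geq 3\) and every nontrivial group, it is \(n/(n+1)\).
First, we give a message passing algorithm that converges linearly whenever \(\lambda<n/(n+1)\).
Without noise it recovers the group elements exactly, in time linear in the number of cycles, and with noise its mean error is proportional to the noise level.
Then we show that no method can recover the group elements at \(\lambda=n/(n+1)\).
Finally, we locate a second threshold, \((n-1)/n\), which governs the maximum error.
Below it, every pairwise ratio within a hyperedge can be estimated to five times the noise level.
Above it, for rotations, polynomially small noise can force a constant error.
Both thresholds increase to \(1\) with \(n\), whereas recovery on graphs already fails at \(\lambda=1/2\).
\end{abstract}

\section{Introduction}

In group synchronization, unknown elements \(\{g_v^*\}_{v\in V}\) of a group \(G\) are to be found from measurements of their ratios, some of which may be arbitrarily wrong.
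Duncan and Kileel \cite{DK} introduced a higher-order version, in which one measurement gives the relative position of \(n\) elements at once.
Data of this kind come from common lines in cryo-electron microscopy and from multifocal tensors in computer vision \cite{DK,MLK}.

The main recovery theorem of \cite{DK} concerns cycle-hyperedge message passing (CHMP), which estimates the corruption of a hyperedge \(h\) from the cycles through it.
A cycle is bad for \(h\) if one of its other hyperedges is corrupted, and \(\lambda\) is the largest fraction of bad cycles at any hyperedge.
If \(\lambda<1/(2n+1)\), then CHMP converges linearly to the true corruption levels and is stable under bounded noise \cite[Theorems 6.2 and 6.3]{DK}.
In this paper, we replace \(1/(2n+1)\) by \(n/(n+1)\) for all \(n\geq3\), by passing different messages along the same cycles, and we prove that no larger constant is possible.

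\subsection{Motivation and Earlier Work}

The parameter \(\lambda\) is due to Lerman and Shi \cite{LS}.
Their cycle-edge message passing on graphs converges for \(\lambda<1/4\) or \(\lambda<1/5\), depending on the reweighting function, and it was extended to longer cycles in \cite{LSL}.
Cycle consistency had earlier been used to detect outliers in \cite{ZKP}.
To our knowledge, \cite{DK} contains the best previous guarantee in terms of \(\lambda\) for hypergraphs.
Since that guarantee weakens as \(n\) grows, it suggests that larger hyperedges tolerate fewer bad cycles.

There is also an elementary benchmark.
Every good cycle reports the correct corruption level, so a majority vote succeeds when \(\lambda<1/2\); the corresponding mode estimator appears in \cite{LS,DK}.
The guarantees we know of beyond \(1/2\) restrict the outliers.
They are uniformly random in the probabilistic results of \cite{LS,LSL,DK}, and they never form a consistent triangle in the analysis of the quadratic program of \cite{SWL}.
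An unrestricted adversary can make the bad cycles agree with one another and outvote the good ones.
On graphs this makes recovery impossible (Section \ref{subsec:remarks}).

For \(n\geq3\), two hyperedges of a cycle share at least two vertices, so they can be checked against each other.
A cycle gives credible evidence against one hyperedge only if its other \(n\) hyperedges agree, and it can give such evidence against at most one hyperedge.
Keeping one hyperedge in doubt therefore uses up many cycles of other doubtful hyperedges.
When \(\lambda<n/(n+1)\) there are too few of these cycles, and the doubt decays geometrically.

Several ingredients have precedents.
The corruption model and the graph on which messages travel are taken from \cite{LS,DK}.
Comparing local views on their overlaps is the principle of agreement testing \cite{DinK}, and our counting argument is in the spirit of expander decoding \cite{SS}, although we assume no expansion.
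The estimator of Section \ref{subsec:uniform} adapts the smallest-ball median of \cite{NY,HS}.

\subsection{Contribution of This Work}

Our results hold for every \(n\geq3\).
\\
\textbf{Recovery for \(\lambda<n/(n+1)\):} Witness message passing (Algorithm \ref{alg:WMP}) converges linearly in this range, up to a mean error proportional to the noise level (Theorem \ref{thm:main}).
Without noise, it recovers the group elements over any group in logarithmically many iterations.
For fixed \(n\) it can be run in time linear in the number of cycles, without knowledge of \(\lambda\) (Theorem \ref{thm:exact}).
\\
\textbf{Uniform stability for \(\lambda<(n-1)/n\):} In this range Algorithm \ref{alg:refine} estimates every corruption level to within five times the noise level (Theorem \ref{thm:uniform}).
It has no tuning parameters.
\\
\textbf{Optimality of both thresholds:} The first threshold is sharp for every nontrivial group (Theorem \ref{thm:lower1}).
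The second is sharp for \(SO(2)\) and \(SO(3)\), and between the two thresholds logarithmically many iterations are necessary (Theorem \ref{thm:lower2}).

\section{Problem Setup}\label{sec:setup}

Section \ref{subsec:measurements} recalls the adversarial model of \cite{DK}, and Section \ref{subsec:cycles} defines the cycles and the parameter \(\lambda\).

\subsection{Measurements and Corruption Levels}\label{subsec:measurements}

Fix \(n\geq3\) and a connected \(n\)-uniform hypergraph \(\mathcal H(V,H)\) with \(m\) vertices.
Let \(G\) be a group with a bi-invariant metric \(d\leq1\).
Every group has one, namely the discrete metric.
Bi-invariance and the triangle inequality give
\begin{equation}\label{eq:product}
    d(g_1g_2,g_1'g_2')\leq d(g_1,g_1')+d(g_2,g_2').
\end{equation}

The ground truth is a \textit{vertex potential} \(\{g_v^*\}_{v\in V}\), with ratios \(\gamma^*_{uv}=g_u^*(g_v^*)^{-1}\).
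On each hyperedge \(h\) we observe a tuple \((g_v^{(h)})_{v\in h}\), up to a common right multiplication.
Equivalently, we observe the ratios \(\gamma^h_{uv}=g^{(h)}_u(g^{(h)}_v)^{-1}\) for \(u,v\in h\).
These satisfy \(\gamma^h_{uw}\gamma^h_{wv}=\gamma^h_{uv}\) whether or not \(h\) is corrupted.

\begin{definition}[Corruption Level]
    The \textbf{corruption level} of \(h\in H\) is
    \[
        s_h^*:=\max_{u,v\in h}d(\gamma^h_{uv},\gamma^*_{uv}).
    \]
    Given a \textbf{noise level} \(\delta\geq0\), the set of \textbf{good} hyperedges is \(H_g:=\{h\in H:s_h^*\leq\delta\}\).
\end{definition}

The remaining measurements are arbitrary, and \(\delta=0\) is the noiseless model.
Declaring further hyperedges to be bad, as \cite{DK} allows, could only increase \(\lambda\).

In \cite{DK}, the vertices of \(h\) are ordered and corruption is measured by a product metric on the \(n-1\) consecutive ratios.
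We take the maximum over all pairs so that no ordering is needed.
For a normalized \(p\)-product metric, \eqref{eq:product} shows that the corruption level of \cite{DK} lies between \(s_h^*/(n-1)\) and \(s_h^*\).
Thus the noiseless models coincide, and noise bounded by \(\delta_0\) in \cite{DK} is covered by taking \(\delta=(n-1)\delta_0\).

\subsection{Good and Bad Cycles}\label{subsec:cycles}

A \textit{cycle} is a set \(C\) of \(n+1\) vertices all of whose \(n\)-subsets are hyperedges.
These \(n+1\) hyperedges are the \textit{faces} of \(C\), and they form the set \(N_C\).
Let \(\cC\) be the set of all cycles.
This is the family \(\cC^{n-1}_{n+1}\) of \cite{DK} with the cyclic orderings forgotten, which does not change any of the fractions below.
Set
\[
    N_h:=\{C\in\cC:h\in N_C\},\qquad
    G_h:=\{C\in N_h:N_C\setminus\{h\}\subseteq H_g\},\qquad
    \lambda:=\max_{h\in H}\left(1-\frac{|G_h|}{|N_h|}\right).
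\]
As in \cite{DK}, every \(N_h\) is assumed nonempty, and the cycles in \(G_h\) are called \textit{good for \(h\)}.
The \textit{cycle-hyperedge graph} (CHG) is the bipartite graph joining each cycle to its faces.
The \textit{mean} of a vector \(x=(x_h)_{h\in H}\) is its average over the edges of CHG:
\[
    \avg{x}:=\frac{1}{(n+1)|\cC|}\sum_{h\in H}|N_h|\,x_h.
\]
If all hyperedges lie in equally many cycles, this is the ordinary average over \(H\).

\section{Witness Message Passing}

Section \ref{subsec:witness} proves two facts about a single cycle.
Section \ref{subsec:algorithm} builds the algorithm from them.

\subsection{Using Overlaps to Estimate Hyperedge Corruption}\label{subsec:witness}

For two faces \(f,f'\) of a cycle, and for \(C\in N_h\), define the observable quantities
\[
    D(f,f'):=\max_{u,v\in f\cap f'}d(\gamma^f_{uv},\gamma^{f'}_{uv}),
    \qquad
    a_{h,C}:=\max_{f\in N_C\setminus\{h\}}D(h,f).
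\]
The number \(a_{h,C}\) is the estimate of \(s_h^*\) offered by \(C\).

\begin{definition}[Witness]
    A cycle \(C\in N_h\) is a \textbf{witness} for \(h\) if \(D(f,f')\leq2\delta\) for all \(f,f'\in N_C\setminus\{h\}\).
    It \textbf{accuses} \(h\) if it is a witness for \(h\) and \(a_{h,C}>10\delta\).
\end{definition}

The first fact is the analogue of \cite[Proposition 4.7]{DK} for witnesses.
The gain is the factor \(1/(n-1)\).

\begin{proposition}\label{prop:error}
    If \(C\in G_h\), then \(C\) is a witness for \(h\) and \(|a_{h,C}-s_h^*|\leq\delta\).
    If \(C\) is any witness for \(h\), then
    \begin{equation}\label{eq:error}
        |a_{h,C}-s_h^*|\leq2\delta+\frac1{n-1}\sum_{f\in N_C\setminus\{h\}}s_f^*.
    \end{equation}
\end{proposition}

\begin{proof}
    Let \(\sigma=\max_{f\in N_C\setminus\{h\}}s_f^*\).
    Two distinct vertices of \(h\) lie in \(n-1\geq2\) faces of \(C\), and hence in a face other than \(h\).
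    The triangle inequality therefore gives \(|a_{h,C}-s_h^*|\leq\sigma\).
    It also gives \(D(f,f')\leq2\sigma\) for \(f,f'\neq h\).
    This proves the first statement.

    For the second, it suffices to show that
    \begin{equation}\label{eq:spread}
        \sum_{f\in N_C\setminus\{h\}}s_f^*\geq(n-1)(\sigma-2\delta).
    \end{equation}
    Choose a face \(f_0\neq h\) and distinct \(u,v\in f_0\) with \(d(\gamma^{f_0}_{uv},\gamma^*_{uv})=\sigma\).
    Since \(C\) is a witness, every face \(f\neq h\) containing \(u\) and \(v\) has \(s_f^*\geq\sigma-2\delta\).
    Let \(w\) be the vertex of \(C\setminus h\), which lies in every face but \(h\).
    If \(w\in\{u,v\}\), there are \(n-1\) such faces \(f\), and \eqref{eq:spread} follows.

    Otherwise there are \(n-2\) of them, including \(f_0\), and they contribute at least \(\sigma+(n-3)(\sigma-2\delta)\).
    The faces \(C\setminus\{v\}\) and \(C\setminus\{u\}\) are then also different from \(h\).
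    Comparing them with \(f_0\) and using \eqref{eq:product},
    \[
        s^*_{C\setminus\{v\}}+s^*_{C\setminus\{u\}}
        \geq d(\gamma^{f_0}_{uw},\gamma^*_{uw})+d(\gamma^{f_0}_{wv},\gamma^*_{wv})-4\delta
        \geq\sigma-4\delta.
    \]
    The two contributions add up to \((n-1)(\sigma-2\delta)\).
\end{proof}

The second fact has no analogue on graphs, where an inconsistent triangle implicates its three edges equally.

\begin{proposition}\label{prop:unique}
    If \(C\) accuses one of its faces, then \(C\) is not a witness for any other face.
\end{proposition}

\begin{proof}
    Suppose \(C\) is a witness for two distinct faces \(h_1=C\setminus\{w_2\}\) and \(h_2=C\setminus\{w_1\}\).
    Then \(D\leq2\delta\) for every pair of faces except possibly \(\{h_1,h_2\}\).
    We show that \(D(h_1,h_2)\leq10\delta\), so that \(C\) accuses neither face.

    Take distinct \(u,v\in h_1\cap h_2\), and let \(f=C\setminus\{v\}\) and \(f'=C\setminus\{u\}\).
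    Consider the four group elements
    \[
        \gamma^{h_1}_{uw_1}\gamma^{h_1}_{w_1v},\qquad
        \gamma^{f}_{uw_1}\gamma^{f'}_{w_1v},\qquad
        \gamma^{f}_{uw_2}\gamma^{f'}_{w_2v},\qquad
        \gamma^{h_2}_{uw_2}\gamma^{h_2}_{w_2v}.
    \]
    The first is \(\gamma^{h_1}_{uv}\) and the last is \(\gamma^{h_2}_{uv}\).
    By \eqref{eq:product}, the first two are within \(4\delta\) of each other, and so are the last two.
    The middle two equal \(\gamma^f_{uw_1}\gamma^{f'}_{w_1w_2}\gamma^{f'}_{w_2v}\) and \(\gamma^f_{uw_1}\gamma^{f}_{w_1w_2}\gamma^{f'}_{w_2v}\), so they are within \(2\delta\).
\end{proof}

\subsection{The Witness Message Passing Algorithm}\label{subsec:algorithm}

The algorithm takes a parameter \(\mu\), which should be a lower bound on the fraction of good cycles at every hyperedge.
It maintains a set \(S_t\) of hyperedges that have not been proved bad, and an upper bound \(b_h(t)\) on each corruption level.
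Hyperedges send their upper bounds to cycles.
Each witness returns the error bar obtained by substituting these bounds in \eqref{eq:error}.
A hyperedge is discarded once a single witness proves that its corruption level exceeds \(\delta\).

\begin{algorithm}[H]
    \caption{Witness Message Passing (WMP)}\label{alg:WMP}
    \begin{algorithmic}
        \REQUIRE Hypergraph \(\mathcal H(V,H)\), measurements, cycles \(\cC\), parameters \(\mu,\delta,T\).
        \STATE Find all witnesses and all \(a_{h,C}\), and set \(k_h=\lceil\mu|N_h|\rceil\)
        \STATE \(S_0=\{h\in H:\text{at least \(k_h\) witnesses \(C\) for \(h\) have }a_{h,C}\leq2\delta\}\)
        \FOR{\(t=0,\dots,T\)}
            \FORALL{\(h\in H\)}
                \STATE \(W_h(t)=\{C\in N_h:\text{\(C\) is a witness for \(h\) and }N_C\setminus\{h\}\subseteq S_t\}\)
                \STATE \(b_h(t)=\delta+\big(\text{the \(k_h\)-th largest entry of }(a_{h,C})_{C\in W_h(t)}\big)\)
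            \ENDFOR
            \FORALL{\(h\in H\)}
                \STATE \(e_{h,C}(t)=2\delta+\frac1{n-1}\sum_{f\in N_C\setminus\{h\}}b_f(t)\) for each \(C\in W_h(t)\)
                \STATE Choose \(C\in W_h(t)\) minimizing \(e_{h,C}(t)\); set \(s_h(t)=a_{h,C}\) and \(\eta_h(t)=e_{h,C}(t)\)
            \ENDFOR
            \STATE \(S_{t+1}=\{h\in S_t:a_{h,C}\leq e_{h,C}(t)+\delta\text{ for all }C\in W_h(t)\}\)
        \ENDFOR
        \ENSURE Estimates \(\{s_h(T)\}_{h\in H}\), error bars \(\{\eta_h(T)\}_{h\in H}\), and \(S_T\).
    \end{algorithmic}
\end{algorithm}

Given the list of cycles, the initialization takes \(O(n^4|\cC|)\) group operations and distance evaluations.
Each iteration takes \(O(n|\cC|)\) arithmetic operations, using one sum per cycle and linear-time selection.
For fixed \(n\), these costs have the same order as those of CHMP.

\section{Analysis of WMP}

Section \ref{subsec:valid} shows that the messages are always valid bounds.
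Section \ref{subsec:convergence} shows that the error bars shrink.

\subsection{Validity of the Messages}\label{subsec:valid}

\begin{proposition}\label{prop:valid}
    Assume \(0<\mu\leq1-\lambda\).
    Then WMP is well defined, and for all \(t\geq0\) and \(h\in H\),
    \[
        H_g\subseteq S_t,\qquad G_h\subseteq W_h(t),\qquad s_h^*\leq b_h(t),\qquad |s_h(t)-s_h^*|\leq\eta_h(t).
    \]
\end{proposition}

\begin{proof}
    The assumption gives \(|G_h|\geq k_h\geq1\).
    If \(h\in H_g\) and \(C\in G_h\), then \(C\) is a witness with \(a_{h,C}\leq2\delta\) by Proposition \ref{prop:error}.
    Hence \(H_g\subseteq S_0\).

    Suppose \(H_g\subseteq S_t\).
    Then \(G_h\subseteq W_h(t)\) for every \(h\), so \(W_h(t)\) contains at least \(k_h\) cycles with \(a_{h,C}\geq s_h^*-\delta\).
    Thus \(b_h(t)\) is defined and is at least \(s_h^*\).
    Now \eqref{eq:error} gives \(|a_{h,C}-s_h^*|\leq e_{h,C}(t)\) for every \(C\in W_h(t)\).
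    This proves the bound on \(|s_h(t)-s_h^*|\).
    For \(h\in H_g\) it also gives \(a_{h,C}\leq e_{h,C}(t)+\delta\), so \(H_g\subseteq S_{t+1}\).
\end{proof}

\subsection{Linear Convergence Under Adversarial Corruption}\label{subsec:convergence}

We can now state the main theorem.
Its hypothesis can be met whenever \(\lambda<n/(n+1)\), for example with \(\mu=\min\{1-\lambda,1/2\}\).

\begin{theorem}\label{thm:main}
    Let \(n\geq3\) and \(\frac1{n+1}<\mu\leq\min\{1-\lambda,\frac12\}\).
    Put
    \[
        \kappa:=\frac{1-2\mu}{(n-1)\mu}\in[0,1),\qquad \xi:=\mu-\frac1{n+1}.
    \]
    Then the estimates computed by WMP satisfy
    \begin{equation}\label{eq:main}
        \avg{|s(t)-s^*|}\leq\avg{\eta(t)}\leq2n\,\kappa^t+\frac{20\,\delta}{\xi}
        \qquad\text{for all }t\geq1.
    \end{equation}
\end{theorem}

\begin{proof}
    The first inequality is Proposition \ref{prop:valid}.
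    For the second, define the doubt remaining at \(h\) by
    \[
        x_h(t):=\begin{cases}\max\{b_h(t)-11\delta,\,0\},&h\in S_t,\\0,&h\notin S_t.\end{cases}
    \]
    Then \(0\leq x_h(t)\leq1\).
    If \(C\in W_h(t)\), its faces other than \(h\) lie in \(S_t\).
    Since \(2+11n/(n-1)\leq19\), it follows that
    \begin{equation}\label{eq:ebound}
        e_{h,C}(t)\leq19\delta+\frac1{n-1}\sum_{f\in N_C\setminus\{h\}}x_f(t).
    \end{equation}

    First we show that doubt at \(h\) requires doubt among its accusers: for every \(h\in H\),
    \begin{equation}\label{eq:demand}
        \mu|N_h|\,\big(x_h(t+1)-10\delta\big)\leq\frac1{n-1}\sum_{C\text{ accuses }h}\ \sum_{f\in N_C\setminus\{h\}}x_f(t).
    \end{equation}
    We may assume \(x_h(t+1)>10\delta\).
    Then \(h\in S_{t+1}\), and at least \(k_h\) cycles \(C\in W_h(t+1)\subseteq W_h(t)\) satisfy
    \[
        a_{h,C}\geq b_h(t+1)-\delta=x_h(t+1)+10\delta.
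    \]
    Each of them accuses \(h\).
    Since \(h\) was not discarded, each also satisfies \(a_{h,C}\leq e_{h,C}(t)+\delta\).
    By \eqref{eq:ebound},
    \[
        x_h(t+1)-10\delta\leq\frac1{n-1}\sum_{f\in N_C\setminus\{h\}}x_f(t).
    \]
    Summing over these cycles proves \eqref{eq:demand}.

    Next we show that a doubtful hyperedge takes part in few accusations:
    \begin{equation}\label{eq:supply}
        x_f(t)>0\quad\Longrightarrow\quad
        \big|\{C\in N_f:C\text{ accuses a face other than }f\}\big|\leq(1-2\mu)|N_f|.
    \end{equation}
    Indeed, \(f\in S_0\), so \(f\) has at least \(k_f\) witnesses with \(a_{f,C}\leq2\delta\).
    Also \(b_f(t)>11\delta\), so \(f\) has at least \(k_f\) witnesses with \(a_{f,C}>10\delta\).
    These two sets are disjoint, including when \(\delta=0\).
    By Proposition \ref{prop:unique}, none of their members accuses a face other than \(f\), which proves \eqref{eq:supply}.

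    Now sum \eqref{eq:demand} over \(h\).
    A cycle accuses at most one face, so \(x_f(t)\) appears on the right once for each cycle counted in \eqref{eq:supply}.
    Dividing by \(\mu(n+1)|\cC|\) gives
    \(\avg{x(t+1)}\leq\kappa\avg{x(t)}+10\delta\), and therefore
    \begin{equation}\label{eq:decay}
        \avg{x(t)}\leq\kappa^t+\frac{10\delta}{1-\kappa}\qquad\text{for }t\geq1.
    \end{equation}

    Finally, \(\eta_h(t)\) is at most the average of \(e_{h,C}(t)\) over \(C\in G_h\).
    Using \eqref{eq:ebound} and \(|G_h|\geq\mu|N_h|\),
    \[
        |N_h|\,\eta_h(t)\leq19\delta|N_h|+\frac1{(n-1)\mu}\sum_{C\in G_h}\ \sum_{f\in N_C\setminus\{h\}}x_f(t).
    \]
    Each pair \((f,C)\) occurs for at most \(n\) hyperedges \(h\), so
    \[
        \avg{\eta(t)}\leq19\delta+\frac{n}{(n-1)\mu}\left(\kappa^t+\frac{10\delta}{1-\kappa}\right).
    \]
    Here \(\frac{n}{(n-1)\mu}\leq\frac{n(n+1)}{n-1}\leq2n\) and \((n-1)\mu(1-\kappa)=(n+1)\xi\).
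    Since \(\xi<1/2\), we also have \(19\delta\leq10\delta/\xi\), and \eqref{eq:main} follows.
\end{proof}

If \(\lambda\leq1/2\), we may take \(\mu=1/2\), and then \(\kappa=0\).
In particular, throughout the range of \cite[Theorem 6.2]{DK}, the estimates \(s_h(1)\) are already exact.

\section{Recovery of the Vertex Potential}

Section \ref{subsec:exact} recovers the vertex potential from noiseless data.
For noisy data, \cite{DK} reduces the hypergraph to a graph and then applies a pairwise method.
Section \ref{subsec:uniform} gives a reduction of this kind whose output contains no outliers.

\subsection{Exact Recovery}\label{subsec:exact}

When \(\delta=0\), neither \(H_g\) nor \(\lambda\) depends on the metric, so we are free to run WMP with the discrete metric.

\begin{theorem}\label{thm:exact}
    Let \(G\) be any group, and assume \(n\geq3\), \(\delta=0\) and \(\lambda<n/(n+1)\).
    \begin{enumerate}
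        \item[(i)] Run WMP with the discrete metric and with \(\mu\) as in Theorem \ref{thm:main}.
        If \(T\geq1\) and \((n+1)|\cC|\kappa^T<1\), then \(S_T=H_g\).
        \item[(ii)] Given \(\cC\), the vertex potential can be recovered up to a global right multiplication in \(O(n^4|\cC|)\) operations, without knowledge of \(\lambda\).
        This determines the corruption levels in every metric.
    \end{enumerate}
\end{theorem}

\begin{proof}
    With the discrete metric, \(a_{h,C}\), \(b_h(t)\) and \(x_h(t)\) all lie in \(\{0,1\}\).
    By \eqref{eq:decay}, the integer \(\sum_h|N_h|x_h(T)\) is less than \(1\), so it is zero.
    Thus \(s_h^*\leq b_h(T)=0\) for every \(h\in S_T\).
    Together with \(H_g\subseteq S_T\), this proves (i).

    For (ii), the inequality \((n+1)|G_h|>|N_h|\) is between integers, and \(|N_h|\leq m\).
    Hence \((n+1)|G_h|\geq(1+1/m)|N_h|\), and \(\mu=(1+1/m)/(n+1)\) is always admissible.
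    Run WMP until \(S_{t+1}=S_t\).
    From then on the sets do not change, so \(S_t=H_g\) by (i).

    Only \(S_t\) and \(b(t)\) need to be computed.
    For each pair \((h,C)\), store whether \(C\in W_h(t)\) and the sum \(\sum_{f\in N_C\setminus\{h\}}b_f(t)\).
    For each \(h\), store the number of \(C\in W_h(t)\) with \(a_{h,C}=1\).
    A hyperedge \(f\) leaves \(S_t\) at most once, and \(b_f(t)\) changes at most once because it is nonincreasing.
    Each such event affects only \(n|N_f|\) pairs, and only the tests involving those pairs are repeated.
    All iterations together therefore cost \(O(n^2|\cC|)\).

    Lastly, for any \(h\), the other faces of a cycle in \(G_h\) are good, cover \(h\), and share a vertex.
    Since \(\mathcal H(V,H)\) is connected, so is \(\mathcal H(V,H_g)\).
    Fixing the value at one vertex and propagating \(g_u=\gamma^h_{uv}g_v\) through the good hyperedges recovers the potential.
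\end{proof}

\subsection{Uniformly Stable Reduction to Pairwise Data}\label{subsec:uniform}

Fix distinct vertices \(u,v\) that lie in a common hyperedge.
Let \(H_{uv}\) and \(\cC_{uv}\) be the sets of hyperedges and cycles that contain both.
Each \(C\in\cC_{uv}\) provides \(n\) \textit{readings} of \(\gamma^*_{uv}\).
There are \(n-1\) direct readings \(\gamma^f_{uv}\), one for each face \(f\in H_{uv}\), and one indirect reading
\[
    \gamma^{C\setminus\{v\}}_{uw}\,\gamma^{C\setminus\{u\}}_{wv},
\]
where \(w\in C\setminus\{u,v\}\) is chosen once for each \(C\).
For \(h\in H_{uv}\) and \(C\in N_h\), let \(R_{h,C}\) be the list of readings of \(C\) with the reading of \(h\) removed.

\begin{definition}[Radius]
    The \textbf{radius} \(r_{uv}(z)\) of \(z\in G\) is the least \(r\) such that, for every \(h\in H_{uv}\), more than \(|N_h|/n\) cycles \(C\in N_h\) have all entries of \(R_{h,C}\) within distance \(r\) of \(z\).
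\end{definition}

\begin{algorithm}[H]
    \caption{Reduction to Pairwise Data by Smallest Radius}\label{alg:refine}
    \begin{algorithmic}
        \REQUIRE Hypergraph \(\mathcal H(V,H)\), measurements, cycles \(\cC\).
        \FORALL{\(u\neq v\) with \(H_{uv}\neq\emptyset\)}
            \STATE Let \(\widehat\gamma_{uv}\) minimize \(r_{uv}\) over \(\{\gamma^h_{uv}:h\in H_{uv}\}\)
        \ENDFOR
        \ENSURE \(\{\widehat\gamma_{uv}\}\), and \(\widehat s_h=\max_{u\neq v\in h}d(\gamma^h_{uv},\widehat\gamma_{uv})\) for \(h\in H\).
    \end{algorithmic}
\end{algorithm}

The pair \(u,v\) requires at most \(n|H_{uv}||\cC_{uv}|\) distance evaluations.
The analysis of the smallest-ball median \cite{NY,HS} rests on the fact that two majorities intersect.
Here a fraction above \(1/n\) is enough, because it is required at all hyperedges of \(H_{uv}\) at once.

\begin{proposition}\label{prop:radius}
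    For all \(z,z'\in G\), we have \(d(z,z')\leq r_{uv}(z)+r_{uv}(z')\).
\end{proposition}

\begin{proof}
    Suppose not.
    Color a reading red if it is within \(r_{uv}(z)\) of \(z\), and blue otherwise.
    All readings within \(r_{uv}(z')\) of \(z'\) are blue.
    So for each \(h\in H_{uv}\), the list \(R_{h,C}\) is entirely red for more than \(|N_h|/n\) cycles and entirely blue for more than \(|N_h|/n\) cycles.
    In one of these two families, all \(n\) readings have the same color.
    In the other, the reading of \(h\) differs in color from all the rest.

    Let \(M=|\cC_{uv}|\), so that \(\sum_{h\in H_{uv}}|N_h|=(n-1)M\).
    A cycle of the first kind is counted for \(n-1\) hyperedges \(h\), so there are more than \(M/n\) such cycles.
    A cycle of the second kind is counted only once, since \(n\geq3\), so there are more than \((n-1)M/n\) of those.
    No cycle is of both kinds, and this gives more than \(M\) cycles in \(\cC_{uv}\), a contradiction.
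\end{proof}

\begin{theorem}\label{thm:uniform}
    If \(n\geq3\) and \(\lambda<(n-1)/n\), then the output of Algorithm \ref{alg:refine} satisfies
    \[
        d(\widehat\gamma_{uv},\gamma^*_{uv})\leq5\delta\ \text{ whenever }H_{uv}\neq\emptyset,
        \qquad\text{and}\qquad
        \max_{h\in H}|\widehat s_h-s_h^*|\leq5\delta.
    \]
\end{theorem}

\begin{proof}
    Let \(h\in H_{uv}\) and \(C\in G_h\).
    The direct readings in \(R_{h,C}\) are within \(\delta\) of \(\gamma^*_{uv}\).
    The indirect reading comes from two faces other than \(h\), so it is within \(2\delta\) by \eqref{eq:product}.
    Since \(|G_h|>|N_h|/n\), we obtain \(r_{uv}(\gamma^*_{uv})\leq2\delta\).

    Such a cycle also has a good face \(f\in H_{uv}\).
    By the triangle inequality \(r_{uv}(\gamma^f_{uv})\leq3\delta\), and hence \(r_{uv}(\widehat\gamma_{uv})\leq3\delta\).
    Proposition \ref{prop:radius} gives the first bound, and the second follows from it.
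\end{proof}

\section{Optimality of the Thresholds}

Sections \ref{subsec:lower1} and \ref{subsec:lower2} show that neither threshold can be raised, whatever the running time.
Section \ref{subsec:remarks} compares the results with those for CHMP and for graphs.
Both lower bounds use the following configuration, in which two colors are equally well supported everywhere.

\begin{proposition}\label{prop:gadget}
    For each \(k\geq2\) there are disjoint finite sets \(A_1,\dots,A_k\) and a family \(X\) of \(k\)-sets, called \textbf{cells}, with the following properties.
    Each cell meets each \(A_i\) once, and every vertex lies in a cell.
    The cells and their \((k-1)\)-subsets, called \textbf{walls}, have colors \(\chi\in\{0,1\}\), and both colors occur among the walls.
    Each wall \(P\) lies in exactly \(k+1\) cells.
    For each color \(c\), one of these cells has color \(c\) and has all its walls other than \(P\) of color \(c\).
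\end{proposition}

\begin{proof}
    Work in \(\mathbb F_2^{k+1}\), with coordinates \(0,\dots,k\), unit vectors \(\mathbf e_i\) and all-ones vector \(\mathbf 1\).
    Let
    \[
        \Pi=\{c\mathbf 1:c\in\mathbb F_2\}\cup\{c\mathbf 1+\mathbf e_i:c\in\mathbb F_2,\ 1\leq i\leq k\}.
    \]
    This set has \(2(k+1)\) elements and is invariant under adding \(\mathbf 1\).
    Hence each coordinate takes each value on exactly \(k+1\) elements of \(\Pi\).

    Let \(A_i\) be a copy of \(\{z:z(i)=0\}\).
    A cell is a tuple \((z_1,\dots,z_k)\in A_1\times\dots\times A_k\) whose sum \(y\) lies in \(\Pi\).
    Give this cell the color \(y(0)\), and give its wall omitting \(z_i\) the color \(y(i)\).
    The latter depends only on the wall, because \(z_i(i)=0\).

    Fix any \((z_j)_{j\neq i}\), and let \(c'=\sum_{j\neq i}z_j(i)\).
    As \(z_i\) ranges over \(A_i\), the sum \(y\) ranges bijectively over the vectors with \(y(i)=c'\).
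    Exactly \(k+1\) of these lie in \(\Pi\); in particular, every vertex lies in a cell.
    The vector whose other coordinates all equal \(c\) is \(c\mathbf 1\) or \(c\mathbf 1+\mathbf e_i\).
    It lies in \(\Pi\) and gives the required cell.
\end{proof}

Below, a hyperedge \(h\) is said to \textit{report} a potential \(g\) if \(\gamma^h_{uv}=g_ug_v^{-1}\) for all \(u,v\in h\).

\subsection{The Threshold for Exact Recovery}\label{subsec:lower1}

\begin{theorem}\label{thm:lower1}
    Let \(n\geq3\) and \(g\in G\setminus\{1\}\).
    There are a connected \(n\)-uniform hypergraph, measurements on it, and two vertex potentials \(g^0,g^1\) such that \(\lambda\leq n/(n+1)\) with \(\delta=0\), whichever potential is the ground truth.
    The corresponding corruption levels satisfy
    \[
        \avg{|s^0-s^1|}\geq\tfrac38\,d(g,1).
    \]
    In particular, no method recovers the vertex potential in both cases, and every estimate of the corruption levels has mean error at least \(\frac3{16}d(g,1)\) in one of them.
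\end{theorem}

\begin{proof}
    Apply Proposition \ref{prop:gadget} with \(k=n\).
    Add a vertex \(o\), and a vertex \(w_K\) for each cell \(K\).
    Let \(H\) consist of all \(n\)-subsets of the sets \(K\cup\{o\}\) and \(K\cup\{w_K\}\), for \(K\in X\).
    This hypergraph is connected.

    These \(2|X|\) sets are the only cycles.
    Indeed, any two vertices of a cycle share a hyperedge, so a cycle has at most one vertex in each \(A_i\) and at most one added vertex.
    It therefore has exactly one of each.
    The face omitting the added vertex must be a cell \(K\), and the only added vertices sharing a hyperedge with every vertex of \(K\) are \(o\) and \(w_K\).

    Let \(g^0\) equal \(1\) everywhere, and let \(g^1\) equal \(g\) at \(o\) and \(1\) elsewhere.
    For each wall \(P\), let \(P\cup\{o\}\) report \(g^{\chi(P)}\).
    Let all other hyperedges report \(g^0\); they then report \(g^1\) as well.

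    Suppose the ground truth is \(g^c\).
    A hyperedge \(P\cup\{o\}\) lies in \(n+1\) cycles, and one of them is good for it by Proposition \ref{prop:gadget}.
    A cell \(K\) lies in two cycles, of which \(K\cup\{w_K\}\) is good.
    A hyperedge containing \(w_K\) lies in one cycle, which is good.
    Thus \(\lambda\leq n/(n+1)\).

    On every hyperedge containing \(o\), one of \(s^0_h,s^1_h\) is \(0\) and the other is \(d(g,1)\).
    These hyperedges account for \(n|X|\) of the \(2(n+1)|X|\) edges of CHG, a fraction of at least \(3/8\).
\end{proof}

\subsection{The Threshold for Uniform Stability}\label{subsec:lower2}

Theorem \ref{thm:main} bounds the maximum error by \((n+1)|\cC|\) times the right side of \eqref{eq:main}.
For fixed \(n\) and \(\mu\), noise is therefore amplified by at most a power of \(m\).
Above \((n-1)/n\), some power of \(m\) is unavoidable.

\begin{theorem}\label{thm:lower2}
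    Let \(G\) be \(SO(2)\) or \(SO(3)\), with the geodesic metric scaled to diameter \(1\).
    For \(n\geq3\) and \(\lambda_0>(n-1)/n\), there is \(\alpha=\alpha(n,\lambda_0)>0\) such that arbitrarily large connected \(n\)-uniform hypergraphs have a hyperedge \(h_0\) with the following properties.
    \begin{enumerate}
        \item[(i)] For \(\delta=m^{-\alpha}\), there are two instances with \(\lambda\leq\lambda_0\) and identical measurements, such that \(s^*_{h_0}=0\) in one and \(s^*_{h_0}=1\) in the other.
        \item[(ii)] For \(\delta=0\), there are two instances with \(\lambda\leq\lambda_0\) whose measurements agree within distance \(\alpha\log m\) of \(h_0\) in CHG, such that \(s^*_{h_0}=0\) in one and \(s^*_{h_0}=1\) in the other.
    \end{enumerate}
\end{theorem}

The proof iterates the configuration of Proposition \ref{prop:gadget} and is given in Appendix \ref{app:proofs}.
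By (i), the mean in Theorem \ref{thm:main} cannot be replaced by a maximum, for any algorithm.
By (ii), any method that passes messages along CHG needs \(\Omega(\log m)\) iterations for exact recovery between the two thresholds.
For fixed \(n\) and \(\mu\), this matches Theorem \ref{thm:exact}(i).

\subsection{Remarks on CHMP and the Pairwise Case}\label{subsec:remarks}

Table \ref{tbl:thresholds} lists the bounds on \(\lambda\).
The improvement comes from changing the messages, and we make no new claim about the CHMP iteration itself.

\begin{table}[htb]
    \centering
    \begin{tabular}{|c|c|c|c|c|}
        \hline
        order & CHMP \cite{DK} & majority vote & Theorem \ref{thm:uniform} & Theorems \ref{thm:main} and \ref{thm:exact}\\ \hline
        \(3\) & \(1/7\) & \(1/2\) & \(2/3\) & \(3/4\)\\ \hline
        \(4\) & \(1/9\) & \(1/2\) & \(3/4\) & \(4/5\)\\ \hline
        \(n\) & \(1/(2n+1)\) & \(1/2\) & \((n-1)/n\) & \(n/(n+1)\)\\ \hline
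    \end{tabular}
    \caption{Each guarantee holds when \(\lambda\) is below the listed value.}
    \label{tbl:thresholds}
\end{table}

For noise \(\delta_0\) in the product metric of \cite{DK}, the ratios from Theorem \ref{thm:uniform} give the corruption levels in that metric to within \(5(n-1)\delta_0\).
The limiting bound in \cite[Theorem 6.3]{DK} is at least \(n\delta_0\), and it diverges as \(\lambda\to1/(2n+1)\).
Thus the larger range of Theorem \ref{thm:uniform} costs at most a factor of \(5\) in the error.

The parameter \(\lambda\) counts cycles rather than hyperedges.
If each hyperedge of a large complete hypergraph is bad independently with probability \(q\), then \(\lambda\) is close to \(1-(1-q)^n\).
For \(n=3\), the hypothesis of \cite{DK} then allows \(q\) up to about \(0.05\), and that of Theorem \ref{thm:main} up to about \(0.37\).
For large \(n\), these bounds have orders \(1/n^2\) and \((\log n)/n\).

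The assumption \(n\geq3\) is necessary.
For \(n=2\), join a vertex \(o\) to the vertices of a quadrilateral, and attach a new triangle to each side of the quadrilateral.
Define \(g^0,g^1\) as in the proof of Theorem \ref{thm:lower1}.
Let the four edges at \(o\) report \(g^0,g^0,g^1,g^1\) in cyclic order, and let all other edges report \(g^0\).
Both potentials then give \(\lambda=1/2\), so on graphs the majority vote already has the optimal threshold.

\section{Conclusion}

We showed that higher-order synchronization is exactly solvable under adversarial corruption for \(\lambda<n/(n+1)\), that it is uniformly stable for \(\lambda<(n-1)/n\), and that neither constant can be increased.
In terms of bad cycles, higher-order data are therefore provably more robust than pairwise data.
This supports the proposal of \cite{DK} to use their redundancy before reducing them to pairs.

Some questions remain.
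We have not settled uniform stability at the single value \(\lambda=(n-1)/n\), or whether the factor \(1/\xi\) in Theorem \ref{thm:main} is optimal.
Our guarantees are worst-case statements, and we have not tested the algorithms numerically.
It would also be useful to find the thresholds for hypergraphs that mix pairs with larger hyperedges, since only some of their measurements can be compared on overlaps.

\appendix

\section{Additional Proofs}\label{app:proofs}

\begin{proof}[Proof of Theorem \ref{thm:lower2}]
    Choose an integer \(M\geq1\) with \(1-M/(Mn+1)\leq\lambda_0\), and an integer \(T\geq n-1\).
    Each vertex \(v\) will have a position \(p_v\in[0,1]\).
    The \textit{span} of a hyperedge is the difference between its largest and smallest positions.
    Let \(g^0_v=1\), and let \(g^1_v\) be the rotation by \(\pi p_v\), about a fixed axis in the case of \(SO(3)\).
    If a hyperedge reports one of these potentials and the other is the ground truth, its corruption level equals its span.

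    \textit{Construction.}
    Start with one hyperedge \(h_0\), of span \(1\) and color \(0\), and call it \textit{open of generation \(0\)}.
    For \(j=0,\dots,T-1\) and each open hyperedge \(F\) of generation \(j\), choose distinct \(u,v\in F\) of smallest and largest position.
    Attach \(M\) copies of the configuration of Proposition \ref{prop:gadget}, with \(k=n-1\), as follows.
    In each copy, identify one wall of the same color as \(F\) with \(F\setminus\{u,v\}\).
    All other vertices of the copy are new and have position \((p_u+p_v)/2\).
    For each cell \(K\), add all \(n\)-subsets of \(K\cup\{u,v\}\) as hyperedges.
    For each wall \(P\), give \(P\cup\{u,v\}\) the color \(\chi(P)\).
    Give \(K\cup\{u\}\) and \(K\cup\{v\}\) the color \(\chi(K)\).
    These last hyperedges are the \textit{children} of \(F\), and they are open of generation \(j+1\).

    To each open hyperedge \(F\) of generation \(T\), attach a \textit{cap}.
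    This consists of two new vertices \(w,w'\), placed at the position of some vertex of \(F\), and all \(n\)-subsets of \(F\cup\{w,w'\}\).
    Those other than \(F\) are the \textit{cap hyperedges}, and they have no color.

    The resulting hypergraph is connected.
    Since the branching is bounded, \(T\leq m\leq B^T\) for a constant \(B=B(n,M)>1\).

    \textit{Cycles.}
    Each attached piece meets the earlier hypergraph only in the vertices of \(F\), and each of its hyperedges other than \(F\) contains a new vertex.
    A cycle created by the attachment therefore contains a new vertex.
    All its other vertices share a hyperedge with that vertex, so the cycle and all its faces belong to the piece.
    In a copy of the configuration, every hyperedge contains \(u\) or \(v\), which forces every cycle to contain both.
    Looking at the face that omits \(v\) shows that the cycles of the copy are exactly the sets \(K\cup\{u,v\}\) with \(K\) a cell.

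    \textit{Good cycles.}
    Let each hyperedge of color \(c\) report \(g^c\).
    Take either potential as the ground truth, and suppose for now that all cap hyperedges are good.
    By Proposition \ref{prop:gadget}, each hyperedge \(P\cup\{u,v\}\) lies in \(n\) cycles of its copy, and at least one of them is good for it.
    There are four cases.
    \begin{itemize}
        \item A colored hyperedge that is not open lies in \(n\) cycles, at least one of them good.
        \item An open hyperedge of generation less than \(T\) lies in at most \(Mn+1\) cycles, at least \(M\) of them good.
        \item An open hyperedge of generation \(T\) lies in three cycles, and the two in its cap are good.
        \item A cap hyperedge lies in two cycles. At most one has \(F\) as a face, so at least one is good.
    \end{itemize}
    In each case the good fraction is at least \(M/(Mn+1)\), so \(\lambda\leq\lambda_0\).

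    \textit{Spans.}
    The positions of a child lie in the interval spanned by its parent.
    Let \(F_0,\dots,F_{n-1}\) be open hyperedges, each a child of the preceding one, and let \(F_0\) span the interval \([p,p+L]\).
    We claim that \(F_{n-1}\) has span at most \(3L/4\).
    If not, every \(F_i\) has span greater than \(3L/4\).
    Call a vertex \textit{outer} if its position is outside \([p+L/4,p+3L/4]\).
    Both extreme vertices of each \(F_i\) are then outer, while their midpoint lies in \((p+3L/8,p+5L/8)\).
    A child omits one extreme vertex of its parent and gains only vertices at the midpoint.
    So the number of outer vertices drops at each step, and \(F_{n-1}\) has at most one.
    But both of its extreme vertices are outer, a contradiction.

    It follows that every cap hyperedge has span at most
    \[
        (3/4)^{\lfloor T/(n-1)\rfloor}\leq(3/4)^{T/(2n-2)}\leq m^{-\alpha},
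        \qquad\text{where }\alpha:=\frac{\log(4/3)}{(2n-2)\log B}.
    \]

    \textit{The two instances.}
    Since \(h_0\) reports \(g^0\) and has span \(1\), its corruption level is \(0\) under \(g^0\) and \(1\) under \(g^1\).
    For (i), let all cap hyperedges report \(g^0\).
    With \(\delta=m^{-\alpha}\) they are good under either ground truth, and the two instances have the same measurements.

    For (ii), let the cap hyperedges report the ground truth in each instance, so that they are good with \(\delta=0\).
    The measurements then differ only on cap hyperedges.
    A path in CHG from \(h_0\) to a cap hyperedge passes through an open hyperedge of every generation, so its length exceeds \(2T\geq\alpha\log m\).
\end{proof}

\end{document}
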